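\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\ol}{\overline}
\newcommand{\mb}{\mathbf}
\newcommand{\mc}{\mathcal}

\begin{document}
\title{The Optimal Tradeoff Between Delay and Service Regularity in Symmetric Single-Hop Wireless Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Round-robin scheduling gives perfectly regular service but wastes slots on empty queues. Work-conserving scheduling minimizes the mean delay but passes the randomness of the arrivals on to the service pattern. Li, Li and Eryilmaz measured regularity by the \emph{time-since-last-service} (TSLS) and proposed a policy that trades it against backlog. We determine how much of this tradeoff is unavoidable in their benchmark network, where $L$ links share one non-fading channel and have Bernoulli arrivals of equal rate and total load $1-\epsilon$.

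Let $J^*$ be the least excess of the mean total TSLS over its round-robin value, among all causal policies whose mean total backlog is within $\Delta$ of the minimum. Put $D=L+\Delta$. Whenever $\epsilon D/L$ is below an absolute constant, we prove that
\[
J^*=\Theta\left(\frac{\epsilon L^4}{D(1+\epsilon D)}+\epsilon L^2\ln\Big(1+\frac{1}{\epsilon D}\Big)\right),
\]
with constants independent of $L$, $\epsilon$ and $\Delta$. The upper bound is attained by a throughput-optimal policy that does not know the arrival rates. In particular, at such loads, exactly minimum delay is compatible with a TSLS within a factor $1+o(1)$ of round robin if and only if $\epsilon L\to0$. For two links and fixed $\Delta$, we show that $J^*\sim\frac4\pi\epsilon\ln\frac1\epsilon$ as $\epsilon\to0$.
\end{abstract}

\section{Introduction}

A user who streams video over a shared wireless channel wants packets to wait briefly and transmissions to be evenly spaced. These wishes conflict. To keep the delay low, the scheduler has to follow the arrivals, and the arrivals are not evenly spaced.

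Li, Li and Eryilmaz \cite{LLE}, extending \cite{LEL}, made the second wish tractable through the time-since-last-service (TSLS), whose mean reflects the second moment of the inter-service time. Their Regular Service Guarantee (RSG) Algorithm adds $\gamma$ times the TSLS to the queue-length in a maximum-weight rule, and is throughput-optimal in general networks. Their benchmark is the symmetric single-hop non-fading network with $L$ links. There they show that the mean total TSLS is at least $\binom L2$, the value of round robin. With Bernoulli arrivals at load $1-\epsilon$, their upper bounds for the RSG Algorithm give a mean total TSLS of at most $2\binom L2+L^2/\gamma$ and a mean backlog of $O((1+\gamma)L^2/\epsilon)$. Their simulations trace a curve along which regularity improves as the backlog grows. In \cite{LLE16} they ask whether both goals can be met together, and prove that the RSG Algorithm remains heavy-traffic optimal if $\gamma$ grows slowly enough with $1/\epsilon$.

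Related objectives have been studied since. Index policies for the inter-delivery times of saturated clients appear in \cite{SGK}. Work on the age of information (e.g., \cite{KM}) bounds a TSLS-like quantity from below in terms of long-run service rates. Age--delay tradeoffs caused by the queue discipline and the service time distribution are established in \cite{TM}.

However, lower bounds based on service rates do not involve the backlog, and in the benchmark network round robin meets them. They cannot tell whether the observed tradeoff belongs to one algorithm or to the network itself. To our knowledge, no lower bound on service regularity under a delay constraint was known for this network. We prove one and match it. Let $J^*(\Delta)$ be the least excess of the mean total TSLS over $\binom L2$ when the mean total backlog may exceed its minimum by $\Delta$, and let $D=L+\Delta$. Our contributions, all for symmetric Bernoulli traffic, are the following.

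\noindent $\bullet$ We design a throughput-optimal policy in which per-link regulators feed a common list of tokens (cf. Section~\ref{sec:alg}). One integer parameter controls its excess backlog, which can be made exactly zero.

\noindent $\bullet$ We prove that, for an absolute constant $c_0>0$ and whenever $\epsilon D\le c_0L$,
\begin{equation}\label{eq:main}
J^*(\Delta)=\Theta\left(\frac{\epsilon L^4}{D(1+\epsilon D)}+\epsilon L^2\ln\Big(1+\frac{1}{\epsilon D}\Big)\right)
\end{equation}
uniformly in $L$, $\epsilon$ and $\Delta$ (cf. Section~\ref{sec:analysis}). The lower bound holds for every causal policy, and our policy attains the upper bound. The range of $\Delta$ is the largest possible up to the value of $c_0$, because round robin has backlog $O(L/\epsilon)$.

\noindent $\bullet$ For two links and fixed $\Delta$, we find the exact heavy-traffic asymptotics $J^*(\Delta)\sim\frac4\pi\epsilon\ln\frac1\epsilon$ (cf. Section~\ref{sec:two}).

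Thus, for fixed $L$ and $\epsilon\to0$, the factor two of \cite{LLE} can be lowered to $1+\Theta(\epsilon\ln(1/\epsilon))$ at no cost in mean delay, and no further. For a fixed small $\epsilon$ and many links, minimum delay forces a factor bounded away from one.

We use several known ideas. The steady-state drift method follows \cite{ES} and \cite{LLE}. The first term of \eqref{eq:main} is akin to the square-root law for energy and delay \cite{BG,Neely}. Our regulator, whose correction is inversely proportional to the distance from a boundary, is a discrete relative of the Markovian pursuit of \cite{LS}. Regulators in front of a scheduler go back to \cite{ZF}, service in the order of virtual time stamps to \cite{Zhang}, and random offsets are a familiar tool for building nearly periodic sequences (e.g., \cite{KST}). The new ingredients are a Lyapunov function of the pairwise service order, and regulators whose size follows the total backlog so that no slot need be wasted.

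\section{System Model}\label{sec:model}

We use the single-hop non-fading model of \cite{LLE}. There are $L\ge2$ links, and at most one is scheduled in each slot $t=0,1,\dots$. We write $S_l[t]=1$ if link $l$ is scheduled and $S_l[t]=0$ otherwise. The arrivals $A_l[t]$ are independent Bernoulli variables with mean $\lambda=(1-\epsilon)/L$, where $0<\epsilon\le1/2$. The queue-lengths and the TSLS counters start at zero and evolve as
\begin{equation}\label{eq:dyn}
Q_l[t+1]=(Q_l[t]+A_l[t]-S_l[t])^+,\qquad T_l[t+1]=(1-S_l[t])(T_l[t]+1).
\end{equation}
As in \cite{LLE}, a scheduled link counts as \emph{served} even if it has no packet. A \emph{policy} chooses $\mb S[t]$ from the arrivals before slot $t$ and from independent randomness. It is \emph{work-conserving} if it always schedules a link, and schedules a nonempty one whenever there is one.

Let $W[t]=\sum_lQ_l[t]$ and $A_\Sigma[t]=\sum_lA_l[t]$. The \emph{mean backlog} and the \emph{irregularity} of a policy are
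\[
\ol W=\limsup_{N\to\infty}\frac1N\sum_{t<N}\bE W[t],\qquad
J=\limsup_{N\to\infty}\frac1N\sum_{t<N}\sum_l\bE T_l[t]-\binom L2 .
\]
By Little's law, $\ol W$ measures the mean delay. An inter-service time of length $I$ adds
\begin{equation}\label{eq:gap}
\tfrac12I(I-1)=\tfrac12(I-L)^2+(L-\tfrac12)I-\tfrac12L^2
\end{equation}
to the sum of the counters. Hence, in steady state and without idling, $2J$ is the variance of the inter-service time that ends in a typical slot.

We compare the backlog with the pooled queue $Y[t+1]=(Y[t]+A_\Sigma[t]-1)^+$, $Y[0]=0$. Every policy has $W[t]\ge Y[t]$.

\begin{lemma}\label{lem:pooled}
$Y[t]$ increases stochastically to a limit $\ol Y$ with $\bE\ol Y=L(L-1)\lambda^2/(2\epsilon)\le1/(2\epsilon)$ and $\Pr\{\ol Y=j\}\le4\epsilon$ for all $j$.
\end{lemma}

Let $U[t]=1$ if the scheduled link is empty and has no arrival in slot $t$, and $U[t]=0$ otherwise. Put $W_{\min}=\bE\ol Y+(L-1)\lambda$.

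\begin{lemma}\label{lem:stat}
Every policy has $\ol W\ge W_{\min}$, with equality for work-conserving policies. If a policy has $\ol W\le W_{\min}+\Delta$ and $J<\infty$, then there is a stationary process $(\mb Q,\mb T,\mb S,\mb A,Y)[t]$, $t\in\mathbb Z$, with the following properties. It obeys the recursions above, schedules exactly one link per slot, and has $W\ge Y$. The arrivals from slot $t$ on have their usual law and are independent of $(\mb Q,\mb T,\mb S,Y)[t]$. Moreover,
\begin{equation}\label{eq:stat}
\bE W<\infty,\qquad \bE U=\epsilon,\qquad \bE[UW]\le\epsilon\Delta,\qquad \sum_l\bE T_l\le\binom L2+J .
\end{equation}
\end{lemma}
\begin{IEEEproof}
Both lemmas are proved in Appendix~\ref{app:stat}.
\end{IEEEproof}

We call this process a \emph{stationary version} of the policy. The tradeoff that we study is
\[
J^*(\Delta)=\inf\{J:\ \ol W\le W_{\min}+\Delta\},\qquad\Delta\ge0 .
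\]
Throughout, $c$ and $C$ are positive absolute constants that may change from line to line, and
\[
D=L+\Delta,\qquad F_1=\epsilon L\ln\Big(1+\frac1{\epsilon D}\Big),\qquad F_2=\frac{\epsilon L^2}{D(1+\epsilon D)} .
\]
In this notation, \eqref{eq:main} reads $J^*(\Delta)=\Theta(L^2F_2+LF_1)$.

\section{Algorithm Design for Regular Service with Low Delay}\label{sec:alg}

In this section, we first recall the delay cost of perfect regularity. We then define our policy and bound its backlog.

\subsection{Inefficiency of Round Robin}

Round robin has $J=0$. Each queue, observed just after its services, behaves like the pooled queue $Y$. The mean backlog therefore lies between $L\bE\ol Y$ and $L(\bE\ol Y+1)$, which in heavy traffic is about $L$ times the minimum.

The loss arises because the queues drift apart, so that one empties while others are long. If there are $q$ packets per link, this takes about $q^2$ cycles. Relative changes of order $1/q$ in the service rates should then be enough to prevent it. This suggests a policy whose corrections become gentler as the backlog grows.

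\subsection{The Elastic Round-Robin Policy}

Frame $k\ge0$ consists of slots $kL,\dots,kL+L-1$. Let $A_l(k)$ be the number of arrivals to link $l$ in frame $k$, and let $\ol A(k)=\frac1L\sum_lA_l(k)$. The policy maintains the following objects.

\noindent $\bullet$ \emph{Augmented queues} $\hat Q_l$, with total $\hat W$. They follow the recursion for $Q_l$ but may also receive dummy packets, so $Q_l\le\hat Q_l$.

\noindent $\bullet$ A first-in-first-out \emph{list} of tokens, each naming a link.

\noindent $\bullet$ A \emph{dial} for each link, started at $\theta_l$. The $\theta_l$ are independent and uniform on $(0,1)$.

\noindent $\bullet$ A \emph{regulator} $X_l$ for each link, holding the traffic that has not yet been passed to the dial.

To run a \emph{round} with speeds $r_1,\dots,r_L\ge0$ means to advance all dials simultaneously at these speeds for one unit of virtual time. A token for link $l$ is appended to the list whenever dial $l$ reaches an integer. This is a computation and uses no slots. A \emph{filler round} has all speeds equal to one. Finally, let $h(y)=K/\max\{y,K\}$ with $K=10^5$. We have not tried to optimize this or any other constant.

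\begin{definition}[Elastic Round-Robin (ERR) Algorithm]
Fix an integer $b\ge0$. Initially, give each link $b$ dummy packets, run $b$ filler rounds, and set $X_l(0)=0$, $q_0=b$ and $a_0=(b-2)^+$.

In each slot, remove the first token from the list and schedule its link. If the list is empty, the slot is \emph{spare}: schedule the lowest-indexed link with $\hat Q_l>0$, or link $1$ if there is none.

At the end of frame $k$, do the following.
\begin{enumerate}
\item If $\hat W<bL$, give each link one dummy packet. Then set $q_{k+1}=\hat W/L$ and $a_{k+1}=(q_{k+1}-2)^+$.
\item Let $\tilde A_l(k)$ be $A_l(k)$ minus the number of packets that left $\hat Q_l$ in the spare slots of the frame. Let $X_l(k+1)$ be the point of $[0,a_{k+1}]$ nearest to
\[
X_l(k)+\tilde A_l(k)-1+h(X_l(k))-h(a_k-X_l(k)).
\]
\item Run \emph{round $k$} with speeds $r_l(k)=X_l(k)+\tilde A_l(k)-X_l(k+1)$. If dummy packets were added in Step 1, follow it by a filler round.
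\end{enumerate}
\end{definition}

With all speeds equal to one, the tokens come in round-robin order. A dial slows down when its regulator is nearly empty and speeds up when it is nearly full. The size $a_k$ of the regulators stays just below the backlog per link.

\begin{proposition}\label{prop:backlog}
The ERR Algorithm is well defined, and
\begin{equation}\label{eq:sandwich}
Y[t]+(b-1)L\le\hat W[t]\le Y[t]+(b+1)L .
\end{equation}
Hence $\ol W\le W_{\min}+(b+1)L$. For $b=0$ the algorithm is work-conserving, so $\ol W=W_{\min}$.
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:backlog}.
\end{IEEEproof}

The proof of \eqref{eq:sandwich} is pathwise, and for arbitrary arrivals bounded by $A_{\max}$ it gives $W[t]\le Y[t]+(b+A_{\max})L$. The algorithm therefore stabilizes all bounded i.i.d.\ arrivals of total rate below one, symmetric or not. That is, it is throughput-optimal.

\section{Analysis of the Delay--Regularity Tradeoff}\label{sec:analysis}

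In this section, we bound the irregularity of every policy from below and that of the ERR Algorithm from above. We then discuss the resulting tradeoff.

\subsection{Lower Bound Analysis}

Fix a policy with $\ol W\le W_{\min}+\Delta$ and $J<\infty$, and work with a stationary version. Its counters are distinct, because link $l$ was last served in slot $t-T_l[t]-1$. Say that link $j$ is \emph{overtaken} in slot $t$ if the scheduled link has a smaller counter than $j$. Let $\nu[t]$ be the number of links overtaken in slot $t$. Our first lemma shows that overtaking causes irregularity.

\begin{lemma}\label{lem:over}
$\bE\nu+\bE\nu^2\le2J$.
\end{lemma}
\begin{IEEEproof}
Consider the $T_j[t]$ slots since the last service of $j$. In each of them, either another link is served for the first time since that service, or $j$ is overtaken. There is one slot of the first kind for each $i$ with $T_i[t]<T_j[t]$. Summing over $j$ gives
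\begin{equation}\label{eq:pairs}
\sum_jT_j[t]-\binom L2=\#\{(j,\tau):\ \tau<t,\ j\text{ is overtaken in slot }\tau\text{ and is not served in slots }\tau,\dots,t-1\}.
\end{equation}
Only one link is served per slot, so the right side is at least $\sum_{i\ge0}(\nu[t-1-i]-i)^+$. By stationarity, this sum has mean $\bE[\nu(\nu+1)/2]$.
\end{IEEEproof}

The next lemma shows that a small backlog forces overtaking. Let $m=1+W/L$, and write $\|\xi\|_p=(\bE|\xi|^p)^{1/p}$.

\begin{lemma}\label{lem:drift}
There are absolute constants $C_1$ and $L_0$ such that
\[
\bE\Big[\frac1m\Big]\le C_1\Big(\frac{\bE\nu}{L}+\epsilon\Big)\quad\text{for }L\ge2,\qquad
\Big\|\frac1m\Big\|_2\le C_1\Big(\frac{\|\nu\|_2}{L}+\epsilon\Big)\quad\text{for }L\ge L_0 .
\]
\end{lemma}
\begin{IEEEproof}
For $i<j$, define
\begin{equation}\label{eq:z}
z_{ij}=Q_i-Q_j+\tfrac12\operatorname{sign}(T_j-T_i).
\end{equation}
A packet departure leaves $z_{ij}$ unchanged unless one of the two links overtakes the other. The arrivals, on the other hand, make $z_{ij}$ diffuse. Appendix~\ref{app:drift} balances these effects using the Lyapunov function
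\[
G=\binom L2^{-1}\sum_{i<j}\sqrt{z_{ij}^2+m^2}
\]
for the first inequality, and $G/m$ for the second.
\end{IEEEproof}

Finally, the delay constraint makes a small backlog sufficiently likely.

\begin{lemma}\label{lem:spread}
$\bE[1/m]\ge cF_1$ and $\bE[1/m^2]\ge cF_2$.
\end{lemma}
\begin{IEEEproof}
Take an integer $n\ge2\Delta$ and let $\varphi(y)=((n-y)^+)^2$. The increment $d=A_\Sigma-1+U$ of $W$ satisfies $d\ge-1$ and $|d|\le A_\Sigma+1$, and $\bE(A_\Sigma+1)^2\le5$. We have
\[
\varphi(W+d)-\varphi(W)\le-2(n-W)^+d+d^2\,\mb 1\{W\le n\}.
\]
The left side has mean zero, so
\[
2\bE[U(n-W)^+]\le2\epsilon\bE(n-W)^++5\Pr\{W\le n\}\le(2\epsilon n+5)\Pr\{W\le n\}.
\]
By \eqref{eq:stat}, the left side here is at least $2\epsilon(n-\Delta)\ge\epsilon n$. Taking $n=\lfloor y\rfloor$, we obtain
\[
\Pr\{W\le y\}\ge\frac{\epsilon y}{10(1+\epsilon y)}\qquad\text{for all real }y\ge2D.
\]
Therefore $\bE[1/m^2]\ge(L/(3D))^2\Pr\{W\le2D\}\ge cF_2$, and
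\[
\bE\Big[\frac1m\Big]=\int_0^\infty\frac{L\Pr\{W\le y\}}{(L+y)^2}\,dy\ge c\epsilon L\int_{2D}^\infty\frac{dy}{y(1+\epsilon y)}=c\epsilon L\ln\Big(1+\frac1{2\epsilon D}\Big)\ge\frac c2F_1 .
\]
\end{IEEEproof}

\begin{proposition}\label{prop:lb}
There is an absolute constant $c_0\in(0,1/2]$ such that, if $\epsilon D\le c_0L$, every policy with $\ol W\le W_{\min}+\Delta$ has $J\ge c(L^2F_2+LF_1)$.
\end{proposition}
\begin{IEEEproof}
We may assume $J<\infty$. Since $L\ln(1+x/L)$ increases with $L$, the hypothesis gives $F_1\ge2\epsilon\ln(1+1/(2c_0))$. By Lemma~\ref{lem:spread}, a small enough $c_0$ ensures $\|1/m\|_2\ge\bE[1/m]\ge2C_1\epsilon$. The terms $C_1\epsilon$ in Lemma~\ref{lem:drift} can then be absorbed into the left sides. This gives $\bE\nu\ge cLF_1$ for all $L$, and $\bE\nu^2\ge cL^2F_2$ for $L\ge L_0$.

For $L<L_0$, the inequalities $\ln(1+1/x)\ge1/(1+x)$ and $D\ge L$ give $F_2\le F_1$. Thus $L^2F_2\le L_0\cdot LF_1$, and the bound on $\bE\nu$ suffices. Lemma~\ref{lem:over} completes the proof.
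\end{IEEEproof}

Proposition~\ref{prop:lb} also applies to $L$ mutually conflicting unit-rate links with these arrivals inside a larger network, such as the links at one port of a switch. Here $\ol W$ and $J$ refer to those $L$ links, and independent traffic elsewhere acts as randomization.

\subsection{Upper Bound Analysis}

Given $\Delta$, run the ERR Algorithm with
\begin{equation}\label{eq:b}
b+1=\max\{1,\lfloor\Delta/L\rfloor\}.
\end{equation}
Then $\ol W\le W_{\min}+\Delta$ by Proposition~\ref{prop:backlog}. Define the \emph{stress} of regulator $l$ as
\[
s_l(k)=\max\{h(X_l(k)),\,h(a_k-X_l(k))\},
\]
and write $\langle\xi\rangle=\limsup_n\frac1n\sum_{k<n}\bE\xi(k)$ for averages over frames. The following two lemmas bound the stress and convert it into irregularity.

\begin{lemma}\label{lem:stress}
If $\epsilon D\le L$, then $\langle s_l\rangle\le CF_1$ and $\langle s_l^2\rangle\le CF_2$ for every $l$.
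\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:stress}.
\end{IEEEproof}

\begin{lemma}\label{lem:convert}
Under the ERR Algorithm, $J\le C\sum_l\big(L\langle s_l^2\rangle+\langle s_l\rangle\big)$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:convert}.
\end{IEEEproof}

Combining them gives the upper bound.

\begin{proposition}\label{prop:ub}
If $\epsilon D\le L$, the ERR Algorithm with parameter \eqref{eq:b} has $\ol W\le W_{\min}+\Delta$ and $J\le C(L^2F_2+LF_1)$.
\end{proposition}

\subsection{The Optimal Tradeoff}

Propositions~\ref{prop:lb} and~\ref{prop:ub} yield our main result.

\begin{corollary}\label{cor:main}
For all $L\ge2$, $\epsilon>0$ and $\Delta\ge0$ with $\epsilon(L+\Delta)\le c_0L$,
\[
c\,(L^2F_2+LF_1)\le J^*(\Delta)\le C\,(L^2F_2+LF_1).
\]
\end{corollary}

Three special cases show what the formula means.

\emph{Minimum delay.} For $\epsilon\le c_0$,
\[
\frac{J^*(0)}{\binom L2}=\Theta\Big(\min\{1,\epsilon L\}+\epsilon\ln\Big(1+\frac1{\epsilon L}\Big)\Big).
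\]
At these loads, a delay-optimal policy can come within a factor $1+o(1)$ of the lower bound of \cite{LLE} exactly when $\epsilon L\to0$.

\emph{Heavy-traffic optimality.} Fix $L$ and let $\epsilon\to0$. A family of policies is heavy-traffic optimal if its excess backlog is $o(1/\epsilon)$. For $\Delta=o(1/\epsilon)$, $J^*(\Delta)$ is of order $\epsilon\ln(1/(\epsilon D))$. Hence a heavy-traffic optimal family with $J\le g(\epsilon)$ for all small $\epsilon$ exists if and only if $g(\epsilon)/\epsilon\to\infty$. For this network, this answers the question of \cite{LLE16} over all policies.

\emph{A larger delay budget.} Let $x=D/L$ satisfy $\max\{1,1/(\epsilon L)\}\le x\le c_0/\epsilon$. Then
\[
J^*(\Delta)=\Theta\big(L^2/x^2+L/x\big).
\]
The irregularity falls like the inverse square of the budget per link up to $x=L$, and only like its inverse beyond. The change reflects the integrality of the schedule: a correction cannot overtake less than one link.

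\section{The Exact Constant for Two Links}\label{sec:two}

For two links, the total backlog and the variable $z_{12}$ of \eqref{eq:z} move in a wedge of half-angle $\pi/4$, driven by nearly isotropic noise. A harmonic Lyapunov function then gives an asymptotic identity in place of the inequalities of Lemma~\ref{lem:drift}.

\begin{proposition}\label{prop:two}
For $L=2$ and every fixed $\Delta\ge0$,
\[
\lim_{\epsilon\to0}\frac{J^*(\Delta)}{\epsilon\ln(1/\epsilon)}=\frac4\pi .
\]
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:two}.
\end{IEEEproof}

The limit is approached by simple work-conserving policies. They alternate between the links, and switch to a two-to-one pattern when one queue falls below a large fixed threshold.

\section{Conclusion}

We determined, up to absolute constants, the optimal tradeoff between mean delay and service regularity in the symmetric single-hop non-fading network with Bernoulli arrivals, in the range $\epsilon(L+\Delta)\le c_0L$. The tradeoff observed in \cite{LLE} is a property of the network and not only of one algorithm. It is severe when the backlog per link is bounded, and it fades at the rate $\epsilon\ln(1/\epsilon)$ in heavy traffic with a fixed number of links. Our constants are large, except in the two-link limit, where the constant is exact. Exact constants for more links, unequal rates and fading channels remain open.

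\appendices

\section{Proof of Lemmas~\ref{lem:pooled} and~\ref{lem:stat}}\label{app:stat}

In the appendices, a prime on a state variable denotes its value one step later. We repeatedly use the following fact. If $\xi$ is stationary and $\xi'-\xi$ is integrable, then $\bE[\xi'-\xi]=0$. To see this, truncate $\xi$ at $\pm n$ and apply dominated convergence.

\textbf{Proof of Lemma~\ref{lem:pooled}:} The monotone convergence and the formula $\bE\ol Y=\bE[A_\Sigma(A_\Sigma-1)]/(2\epsilon)$ are standard for this recursion. Let $\pi_j=\Pr\{\ol Y=j\}$ and $p_0=\Pr\{A_\Sigma=0\}\ge(1-1/L)^L\ge1/4$. The rate of unused service is $\pi_0p_0=\epsilon$, so $\pi_0\le4\epsilon$. Balancing the crossings between levels $j$ and $j+1$ gives
\[
\pi_{j+1}p_0=\sum_{i\le j}\pi_i\Pr\{A_\Sigma\ge j+2-i\}\le(p_0-\epsilon)\max_{i\le j}\pi_i ,
\]
because $\sum_{n\ge2}\Pr\{A_\Sigma\ge n\}=p_0-\epsilon$. By induction, $\pi_j\le\pi_0$ for all $j$.

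\textbf{Proof of Lemma~\ref{lem:stat}:} We may assume $\ol W<\infty$. Scheduling link $1$ in every idle slot increases no queue and no counter, so we may also assume that the policy never idles. If $J=\infty$, omit $\mb T$ in what follows.

Shift the process by a time that is uniform on $\{0,\dots,N-1\}$. The shifted laws are tight, since the averaged means are bounded. Any subsequential limit as $N\to\infty$ is stationary and extends to $t\in\mathbb Z$. It inherits the recursions, the inequality $W\ge Y$ and the independence of future arrivals. By Fatou's lemma, it has $\bE W\le\ol W$ and $\sum_l\bE T_l\le\binom L2+J$.

From $W'=W+A_\Sigma-1+U$ we get $\bE U=\epsilon$. Squaring $W'-U$ gives
\[
W'^2-W^2=2W(A_\Sigma-1)+(A_\Sigma-1)^2+2UW'-U .
\]
When $U=1$, $W'$ equals $W$ plus the arrivals to the $L-1$ unscheduled links. Hence $\bE[UW']=\bE[UW]+\epsilon(L-1)\lambda$. Also, $\bE(A_\Sigma-1)^2=\bE[A_\Sigma(A_\Sigma-1)]+\epsilon$. Taking means,
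\[
\bE W=W_{\min}+\bE[UW]/\epsilon .
\]
This proves $\ol W\ge W_{\min}$ and \eqref{eq:stat}.

A work-conserving policy has $UW=0$ and $W[t]\le Y[t]+L$. Its backlog is thus uniformly integrable, and along a subsequence that attains the limit superior we get $\ol W=\bE W=W_{\min}$.

\section{Proof of Proposition~\ref{prop:backlog}}\label{app:backlog}

We show by induction that, at the start of frame $k$,
\begin{equation}\label{eq:inv}
\hat Q_l-\#\{\text{tokens for }l\text{ in the list}\}=\lceil X_l(k)-\theta_l\rceil .
\end{equation}
This is clear for $k=0$. Assume it for $k$. The right side lies in $[0,a_k+1]$, and it vanishes if $a_k=0$. So every token finds a packet in its augmented queue. The list holds at least $Lq_k-L(a_k+1)=L$ tokens if $q_k\ge2$, and exactly $Lq_k$ tokens if $q_k\le2$.

Spare slots therefore occur only in frames with $q_k<1$, which we call \emph{low}. In a low frame, after the first $Lq_k$ slots, each $\hat Q_l$ equals the number of arrivals to $l$ in those slots, whatever the order of the tokens. It follows that $0\le\tilde A_l(k)\le A_l(k)$, with $\tilde A_l(k)=A_l(k)$ unless the frame is low. Also, $\hat W$ drops by at most $L$ in a frame, so $a_{k+1}\ge a_k-1$.

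There are three cases in Step 2. If the projection is inactive, then $r_l(k)=1-h(X_l(k))+h(a_k-X_l(k))\le2$. Projection to $0$ lowers the speed to $X_l(k)+\tilde A_l(k)$. Projection to $a_{k+1}$ raises it to at most $A_l(k)+1$. In all cases,
\begin{equation}\label{eq:speed}
0\le\min\{X_l(k),\,1-h(X_l(k))\}\le r_l(k)\le A_l(k)+2 .
\end{equation}
So the speeds are admissible.

Let $n_l$ be the number of dummy packets given to $l$ so far, plus $\sum_{j\le k}\tilde A_l(j)$. After Step 3, dial $l$ reads $\theta_l+n_l-X_l(k+1)$, so it has issued $n_l-\lceil X_l(k+1)-\theta_l\rceil$ tokens. Since $\hat Q_l$ equals $n_l$ minus the number of its tokens already used, \eqref{eq:inv} holds for $k+1$.

Step 1 ensures $q_k\ge b$, so low frames occur only if $b=0$. Consequently,
\begin{equation}\label{eq:level}
q_{k+1}=q_k+\ol A(k)-1+\iota_k,\qquad0\le\iota_k\le\mb 1\{q_k<b+1\},
\end{equation}
where $L\iota_k$ counts the dummy packets if $b\ge1$, and the unused slots if $b=0$. The induction also shows a fact that we need later: \emph{the variables $q_k$ and $X_l(k)$ are functions of the arrivals before frame $k$, and the speeds and the use of the spare slots do not depend on $\theta_1,\dots,\theta_L$.}

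Measure $\hat W[t]$ after any addition of dummy packets. Then $\hat W[0]=bL$, and $\hat W[t]\ge(b-1)L$ always. We have $\hat W[t+1]\ge\hat W[t]+A_\Sigma[t]-1$, with equality unless dummy packets are added or $\hat W[t]=0$. In those two cases $\hat W[t+1]\le(b+1)L$. Comparison with the recursion for $Y$ gives \eqref{eq:sandwich}, and the bound on $\ol W$ follows from $\bE\ol Y\le W_{\min}$. For $b=0$ we have $\hat Q_l=Q_l$, and a nonempty link is scheduled whenever there is one.

\section{Proof of Lemma~\ref{lem:drift}}\label{app:drift}

Let $\mc F$ be generated by the current $(\mb Q,\mb T,\mb S)$, and let $f(z,m)=\sqrt{z^2+m^2}$. This function is jointly convex and $1$-Lipschitz in each argument. The average of $|z_{ij}|$ over the pairs is at most $2W/L+1/2\le2m-1$, so $m\le G\le3m$.

Write $z_{ij}'=z_{ij}+A_i-A_j+e_{ij}$. If neither link is scheduled, $e_{ij}=0$. If $i$ is scheduled, then $e_{ij}=U-1$ when $j$ is overtaken, and $e_{ij}=U$ otherwise. If $j$ is scheduled, the same holds with the roles exchanged and the sign reversed. Hence $|e_{ij}|\le1$ and $\sum_{i<j}|e_{ij}|\le\nu+(L-1)U$. Moreover,
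\begin{equation}\label{eq:incr}
|m'-m|\le(A_\Sigma+1)/L,\qquad|G'-G|\le3(A_\Sigma+1)/L .
\end{equation}

\textbf{Drift of $G$:} Fix a pair and drop its indices. Put $\zeta=A_i-A_j$ and $\eta=A_\Sigma/L-\lambda$. Since $m'=m+\eta+(U-\epsilon)/L$,
\[
f(z',m')\ge f(z+\zeta,m+\eta)-|e|-(U+\epsilon)/L .
\]
Each of the events $\zeta=\pm1$ has probability $p=\lambda(1-\lambda)\ge1/(4L)$. Given either event and $\mc F$, the mean of $m+\eta$ is $\mu=m+(1-2\lambda)/L\in[m,3m/2]$. Apply Jensen's inequality first given $\zeta$, and then to $f(z,\cdot)$, using $\bE\eta=0$. This gives
\[
\bE[f(z+\zeta,m+\eta)\mid\mc F]-f(z,m)\ge p\big(f(z+1,\mu)+f(z-1,\mu)-2f(z,\mu)\big)\ge\frac{p\mu^2}{(|z|+1+\mu)^3},
\]
where the last step uses $\partial_z^2f(z,\mu)=\mu^2/(z^2+\mu^2)^{3/2}$. The final expression is convex and decreasing in $|z|$, and the average of $|z|+1$ is at most $2\mu$. Its average over the pairs is therefore at least $p/(27\mu)\ge1/(164Lm)$. We conclude that
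\begin{equation}\label{eq:Gdrift}
L\,\bE[G'-G\mid\mc F]\ge\frac1{164m}-\frac{4\nu}L-3\bE[U\mid\mc F]-\epsilon .
\end{equation}
Taking means proves the first inequality of the lemma.

\textbf{Drift of $G/m$:} Let $\phi=G/m\in[1,3]$ and $x=\|1/m\|_2$. We have
\[
\frac{G'-G}m=\phi'-\phi+\phi'\,\frac{m'-m}m .
\]
By \eqref{eq:incr}, this implies $|\phi'-\phi|\le6(A_\Sigma+1)/(Lm)$. Write $\phi'=\phi+(\phi'-\phi)$ in the last term and take means:
\begin{equation}\label{eq:phi}
L\,\bE\Big[\frac{G'-G}m\Big]\le\bE\Big[\frac{\phi(U-\epsilon)}m\Big]+\frac{30x^2}L\le3\bE\Big[\frac Um\Big]+\frac{30x^2}L .
\end{equation}
Next, $\bE\ln(m'/m)=0$, $(m'-m)/m\ge-1/2$, and $\ln(1+y)\ge y-y^2$ for $y\ge-1/2$. Hence
\begin{equation}\label{eq:Um}
\bE[U/m]\le\epsilon\bE[1/m]+5x^2/L .
\end{equation}
Divide \eqref{eq:Gdrift} by $m$ and take means. By \eqref{eq:phi}, \eqref{eq:Um} and the Cauchy--Schwarz inequality,
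\[
\frac{x^2}{164}\le\Big(\frac{4\|\nu\|_2}L+7\epsilon\Big)x+\frac{60x^2}L .
\]
For $L\ge L_0=20000$, the last term is at most half of the left side. This proves the second inequality.

\section{Proof of Lemma~\ref{lem:stress}}\label{app:stress}

Let $\bE_k$ denote expectation given the arrivals before frame $k$. Fix $l$, and drop the indices $l$ and $k$ where possible. A prime now refers to frame $k+1$. Put $Z=3+A_l(k)+\ol A(k)$, which is independent of the past. The moments of a binomial variable with mean at most one are bounded by those of a Poisson variable with mean one. So each moment of $Z$ is bounded by an absolute constant, and $\bE Z^4\le7^4\le K/32$.

\textbf{The level:} Let $w=\sqrt{(b+1)^2+(q-b)^2}$. Since $q\ge b$, we have $(q+1)/\sqrt2\le w\le q+1$. By \eqref{eq:level}, $|w'-w|\le|q'-q|\le\ol A+1$ and $(q-b)\iota\le1$. Thus
\begin{equation}\label{eq:w}
\bE_k[w'-w]\le\frac{\bE_k[w'^2-w^2]}{2w}\le\frac{2+5}{2w}\le\frac4w .
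\end{equation}
By \eqref{eq:b}, $(b+1)L\le D\le3(b+1)L$. Together with \eqref{eq:sandwich} and $q\ge b$, this gives
\[
\frac{D+Y[kL]}{9L}\le w\le\frac{2D+Y[kL]}L .
\]
Lemma~\ref{lem:pooled} implies
\[
\bE\frac1{(D+\ol Y)^2}\le\min\Big\{\frac1{D^2},\frac{8\epsilon}D\Big\},\qquad
\bE\frac1{D+\ol Y}\le\min\Big\{\frac1D,\ \epsilon+\sum_{0\le j\le1/\epsilon}\frac{4\epsilon}{D+j}\Big\}.
\]
Use the first entries if $\epsilon D\ge1$ and the second otherwise. Recalling that $\epsilon D\le L$, we obtain
\begin{equation}\label{eq:wavg}
\langle w^{-2}\rangle\le CF_2,\qquad\langle w^{-1}\rangle\le CF_1,\qquad\langle w\rangle\le3/\epsilon,\qquad\epsilon^2\le2F_2,\qquad\epsilon\le2F_1 .
\end{equation}

\textbf{The Lyapunov function:} Let $\psi(y)=K-y$ for $y\le K$, and $\psi(y)=-K\ln(y/K)$ for $y\ge K$. Its derivative is $-h$, and its second derivative lies between $0$ and $h^2/K$ almost everywhere. Since $h(y+x)\le(1+|x|)h(y)$,
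\begin{equation}\label{eq:taylor}
\psi(y+x)\le\psi(y)-h(y)x+2Z^4h(y)^2/K\qquad\text{for }|x|\le Z .
\end{equation}
Put $h_1=h(X)$ and $h_2=h(a-X)$, so that $s=\max\{h_1,h_2\}$. Because $0\le X\le a=(q-2)^+$,
\begin{equation}\label{eq:hmin}
\frac1{2w}\le h(a)\le\min\{h_1,h_2\}\le h(a/2)\le\frac{5K}w .
\end{equation}
Define
\[
\Phi=\psi(X)+\psi(a-X)+2K\ln(2w).
\]
For $y\ge0$ we have $K\ln h(y)\le\psi(y)\le K+K\ln h(y)$. Hence
\begin{equation}\label{eq:Phi}
0\le\Phi\le2K(1+\ln(2ws))\le4Kws .
\end{equation}

\textbf{Second moment:} Let $d=\tilde A-1+h_1-h_2$ and $e=a'-a$, so that $|d|+|e|\le Z$. The function $y\mapsto\psi(y)+\psi(a'-y)$ is convex and symmetric about $a'/2$. Projecting $X+d$ onto $[0,a']$ therefore does not increase it. By \eqref{eq:taylor},
\[
\Phi'-\Phi\le\Gamma:=-(h_1-h_2)d-h_2e+\frac{4Z^4s^2}K+\frac{2K(w'-w)}w .
\]
If the frame is not low, $\bE_kd=h_1-h_2-\epsilon$. If it is low, then $a=X=0$ and $h_1=h_2$. In both cases $\bE_ke\ge-\epsilon$, by \eqref{eq:level} and Jensen's inequality. With \eqref{eq:w}, we get in both cases
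\[
\bE_k\Gamma\le-(h_1-h_2)^2+\epsilon h_1+s^2/8+8K/w^2 .
\]
By \eqref{eq:hmin}, $(h_1-h_2)^2\ge s^2/2-25K^2/w^2$. Also, $\epsilon h_1\le s^2/8+2\epsilon^2$. Therefore
\begin{equation}\label{eq:Gamma}
\bE_k\Gamma\le-s^2/4+C/w^2+2\epsilon^2 .
\end{equation}
Summing over frames and using $\Phi\ge0$ and \eqref{eq:wavg} gives $\langle s^2\rangle\le CF_2$.

\textbf{First moment:} We use the weighted function $w\Phi$, for which
\[
w'\Phi'-w\Phi\le w\Gamma+(w'-w)\Phi+(w'-w)\Gamma .
\]
The second term has conditional mean at most $16Ks$, by \eqref{eq:w} and \eqref{eq:Phi}. Since $1/w\le2s$ and $s\le1$, we have $|\Gamma|\le CZ^4s$, so the third term has conditional mean at most $Cs$. By \eqref{eq:Gamma}, for an absolute constant $C_2$,
\[
\bE_k[w'\Phi'-w\Phi]\le-\frac{ws^2}4+C_2s+\frac Cw+2\epsilon^2w\le-s+\frac{C+(C_2+1)^2}w+2\epsilon^2w .
\]
Summing over frames and using \eqref{eq:wavg} gives $\langle s\rangle\le CF_1$.

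\section{Proof of Lemma~\ref{lem:convert}}\label{app:convert}

Let $u_l(k)=r_l(k)-1$ and $\ol u(k)=\frac1L\sum_lu_l(k)$. Terms with a negative frame index are read as zero. In the notation of Appendix~\ref{app:stress}, the projection in Step 2 moves the regulator by at most $(Z-y)^+$, where $y=\min\{X,a-X\}$. Since $(Z-y)^+\le Z^2h(y)=Z^2s$, we have $|u_l(k)|\le2Z^2s_l(k)$. Thus
\begin{equation}\label{eq:us}
\bE|u_l(k)|\le C\,\bE s_l(k),\qquad\bE u_l(k)^2\le C\,\bE s_l(k)^2 .
\end{equation}

\textbf{Reduction to gaps:} Pretend that every link is served in slot $-1$. A \emph{gap} is the stretch between two consecutive services of one link, and $I$ denotes its length. Exactly $N+L$ gaps start before slot $N$. Cut the last gap of each link off after slot $N-1$. The lengths then sum to $NL$, and each of the $L$ cuts raises $(I-L)^2$ by at most $L^2$. By \eqref{eq:gap},
\begin{equation}\label{eq:gapsum}
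\sum_{t<N}\sum_lT_l[t]\le N\binom L2+\frac12\sum_{\text{gaps starting before }N}(I-L)^2 .
\end{equation}

Lay all rounds, including filler rounds, end to end on the virtual time axis, as unit intervals closed on the left. The \emph{stamp} of a slot that uses a token is the virtual time at which the token was issued. A spare slot of frame $k$ is stamped with the left end of round $k$, and slot $-1$ with $0$. Stamps are nondecreasing in real time. Almost surely, the tokens have distinct non-integer stamps.

Take $N=nL$. We enlarge the sum in \eqref{eq:gapsum} to all gaps whose first stamp precedes the end of round $n-1$. If $b\ge1$, the $L$ initial gaps have length at most $L$, and we discard their bounded contribution.

Call round $k$ \emph{slow} for link $l$ if $X_l(k)<2K$. This depends only on the arrivals before frame $k$, and it implies $s_l(k)>1/2$. Round $0$, and every round whose frame is low, is slow for all links. In filler rounds and in rounds that are not slow for $l$, dial $l$ has speed at least $1/2$, by \eqref{eq:speed}. A gap of link $l$ with end stamps $v_1\le v_2$ is \emph{good} if $[v_1,v_2]$ meets no round that is slow for $l$. Otherwise it is \emph{bad}.

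\textbf{Good gaps:} Condition on all arrivals and on $\theta_l$. By Appendix~\ref{app:backlog}, this fixes all speeds, the stamps of the services of $l$, and which of its gaps are good. The other $\theta_j$ remain independent and uniform.

A good gap contains no spare slot and joins two consecutive tokens of $l$. Viewing the speeds as functions of virtual time, we have $\int_{v_1}^{v_2}r_l=1$ and $v_2-v_1\le2$. Also, $I=1+\sum_{j\ne l}n_j$, where $n_j$ counts the tokens of $j$ in $(v_1,v_2)$. The $n_j$ are independent. Each has mean $y_j=\int_{v_1}^{v_2}r_j$ and takes only the values $\lfloor y_j\rfloor$ and $\lceil y_j\rceil$, so its variance is at most $|y_j-1|$. As $y_j-1=\int_{v_1}^{v_2}(u_j-u_l)$, the conditional mean of $(I-L)^2$ is at most
\[
L\sum_j(y_j-1)^2+\sum_j|y_j-1|\le\int_{v_1}^{v_2}\sum_j\big(2L(u_j-u_l)^2+|u_j-u_l|\big).
\]
The gaps of one link do not overlap, the integrand vanishes in filler rounds, and the good gaps under consideration end by the end of round $n+1$. Summing over gaps and links, their expected total is at most
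\begin{equation}\label{eq:good}
\sum_{k\le n+1}\sum_l\big(4L^2\,\bE u_l(k)^2+2L\,\bE|u_l(k)|\big).
\end{equation}

\textbf{Bad gaps:} Charge each bad gap of $l$ to the first round that it meets and that is slow for $l$. Suppose this is round $k$. The gap begins less than two units of virtual time before round $k$, since dial $l$ has speed at least $1/2$ until then. In particular, $k\le n+1$.

Let $\tau$ be the least integer such that frames $k+1,\dots,k+\tau-2$ bring at least $2K+1$ arrivals to $l$. We claim that $l$ has a service stamped in one of the rounds $k+1,\dots,k+\tau$ or in a filler round between them. If not, then $\tilde A_l=A_l$ in these frames and $\sum_{j=k+1}^{k+\tau}r_l(j)<1$. This forces $X_l(j)\ge2K$, and hence $r_l(j)\ge1/2$, for both $j=k+\tau-1$ and $j=k+\tau$, a contradiction. So all gaps of $l$ charged to round $k$ end by the end of round $k+\tau$.

A round with mean speed $r$ carries at most $L(r+1)$ tokens and at most $L$ spare slots. By \eqref{eq:speed}, the total length of the gaps of $l$ charged to round $k$ is at most
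\[
\Lambda=L\big(6+|\ol u(k-2)|+|\ol u(k-1)|+\Xi\big),\qquad\Xi=\sum_{j=k}^{k+\tau}(\ol A(j)+7).
\]
The variable $\Xi$ is independent of the arrivals before frame $k$. Each frame brings an arrival to $l$ with probability at least $1/3$, so $\tau$ has a geometric tail with absolute constants. By the Minkowski and Cauchy--Schwarz inequalities,
\[
\|\Xi\|_2\le\sum_{i\ge0}\|\ol A(k+i)+7\|_4\,\Pr\{\tau\ge i\}^{1/4}\le C .
\]

The number of these gaps is at most $r_l(k)+2+o_l(k)$, where $o_l(k)$ counts the spare slots given to $l$ in frame $k$. Their total of $(I-L)^2$ is thus at most $\Lambda^2+L^2(A_l(k)+4+o_l(k))$, and it is zero unless round $k$ is slow for $l$. The sum $\sum_lo_l(k)$ is at most the number of links for which round $k$ is slow. Moreover, round $k$ is slow for $l$ with probability at most $4\bE s_l(k)^2$, and $L\ol u^2\le\sum_lu_l^2$. Using \eqref{eq:us}, the expected total over all bad gaps is at most
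\begin{equation}\label{eq:bad}
CL^2\sum_{k\le n+1}\sum_l\bE s_l(k)^2 .
\end{equation}
Insert \eqref{eq:good} and \eqref{eq:bad} into \eqref{eq:gapsum}, apply \eqref{eq:us}, divide by $nL$, and let $n\to\infty$.

\section{Proof of Proposition~\ref{prop:two}}\label{app:two}

\textbf{An identity:} Consider a stationary version of any policy with finite $\ol W$ and $J$. Here $\nu\in\{0,1\}$ indicates a \emph{repeat}, that is, a slot serving the same link as the previous slot. Let $\sigma=1$ if link $1$ is scheduled and $\sigma=-1$ otherwise. Put $\omega=W+2+\mathrm iz_{12}\in\mathbb C$, so that $|\arg\omega|\le\pi/4$. By the description of $e_{12}$ in Appendix~\ref{app:drift},
\[
\delta:=\omega'-\omega=\xi+U+\mathrm i\sigma(U-\nu),\qquad\xi=A_1+A_2-1+\mathrm i(A_1-A_2).
\]
The variable $\xi$ is independent of $\omega$, with $\bE\xi=-\epsilon$ and $\bE\xi^2=\epsilon^2$. Also, $\delta^2=\xi^2+O(U+\nu)$. For $H(\omega)=\operatorname{Re}(\omega\ln\omega-\omega)$, Taylor's formula gives
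\[
H(\omega')-H(\omega)=\operatorname{Re}\Big(\delta\ln\omega+\frac{\delta^2}{2\omega}\Big)+O\big((W+2)^{-2}\big).
\]
By Lemma~\ref{lem:pooled} and $W\ge Y$, we have $\bE(W+2)^{-2}\le4\epsilon$, and hence $\bE[\nu/(W+2)]\le2\sqrt{\epsilon\bE\nu}$. Take means, using $\bE U=\epsilon$ and $\ln|\omega|=\ln(W+2)+O(1)$. We obtain
\begin{equation}\label{eq:harm}
\bE[\nu\sigma\arg\omega]=\epsilon\,\bE\ln(W+2)-\bE[U\ln(W+2)]+O\big(\epsilon+\sqrt{\epsilon\bE\nu}\big),
\end{equation}
with an absolute implied constant.

\textbf{Lower bound:} Suppose $\ol W\le W_{\min}+\Delta$. Since $\Pr\{W+2\le y\}\le4\epsilon y$, we have $\bE\ln(W+2)\ge\ln(1/\epsilon)-C$. By \eqref{eq:stat} and Jensen's inequality, $\bE[U\ln(W+2)]\le\epsilon\ln(\Delta+2)$. The left side of \eqref{eq:harm} is at most $\frac\pi4\bE\nu$. With Lemma~\ref{lem:over}, this gives
\[
J\ge\bE\nu\ge\Big(\frac4\pi-o(1)\Big)\epsilon\ln\frac1\epsilon ,
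\]
uniformly over such policies.

\textbf{Upper bound:} Fix an integer $M\ge10$ and let $\epsilon\le1/6$. Call the link that was not served in the previous slot \emph{due}. Consider the following policy, started arbitrarily. If exactly one queue is nonempty, schedule it. Otherwise schedule the due link, except that a repeat is made if the due queue has between $1$ and $2M$ packets and the previous slot was not a repeat. This policy is work-conserving, so $\ol W=W_{\min}$.

A run of services of one link lasts beyond two slots only while the other queue is empty. The counters therefore have uniformly geometric tails. So we may choose a stationary version that follows the same rule and has $\bE[T_1+T_2]=1+J$.

In every repeat the due queue has at most $2M$ packets. Then $\sigma z_{12}\ge W-4M$, and $\sigma\arg\omega\ge\pi/4-(4M+2)/(W+2)$. Also, $\bE\ln(W+2)\le\ln(W_{\min}+2)\le\ln(1/\epsilon)+C$. For fixed $M$, \eqref{eq:harm} now gives
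\begin{equation}\label{eq:nuub}
\bE\nu\le\Big(\frac4\pi+o(1)\Big)\epsilon\ln\frac1\epsilon .
\end{equation}

By \eqref{eq:pairs} and stationarity, $J$ is the mean of $\nu$ times the number of slots until the overtaken link is served. This number is one if that link is nonempty. Otherwise the link is served at the latest in the slot after its next arrival, which takes $1/\lambda\le4$ slots on average. Hence
\begin{equation}\label{eq:Jtwo}
J\le\bE\nu+4\Pr\{Q_1=0\}+4\Pr\{Q_2=0\}.
\end{equation}

It remains to bound the probability of an empty queue. Let $\mc E=\{Q_1[t]\le M+3,\ W[t]\ge4M\}$. On $\mc E$, we have $Q_1\le2M<Q_2$ in slots $t,\dots,t+3$. Within this window, the two slots that follow a service of link $1$ go to link $2$. So link $1$ is served at most once in slots $t,t+1,t+2$, and one of the slots $t+1,t+2,t+3$ is a repeat. The second fact gives $\Pr\{\mc E\}\le3\bE\nu$.

Consider the three-slot increment of $V=((M-Q_1)^+)^2$. It is zero if $Q_1[t]>M+3$, and it never exceeds $M^2$. On $\mc E$, the queue $Q_1$ changes by at most $3$, with conditional mean at least $3\lambda-1\ge1/4$. There the conditional mean increment of $V$ is at most $9-(M-Q_1)^+/2$. By stationarity,
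\[
\frac M2\Pr\{Q_1=0,\ W\ge4M\}\le27\,\bE\nu+M^2\Pr\{W<4M\}.
\]
Since $\Pr\{W<4M\}\le16M\epsilon$, we get $\Pr\{Q_1=0\}\le54\,\bE\nu/M+CM^2\epsilon$. The same holds for link $2$. By \eqref{eq:nuub} and \eqref{eq:Jtwo},
\[
\limsup_{\epsilon\to0}\frac{J^*(\Delta)}{\epsilon\ln(1/\epsilon)}\le\Big(1+\frac{432}M\Big)\frac4\pi .
\]
Letting $M\to\infty$ completes the proof.

\end{document}
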